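# A Parameterized Trichotomy for Committee Voting under Repeated Denial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Yona and Kimelfeld proposed to restrict approval-based committee elections by integrity constraints over a database that describes the candidates. They determined the complexity of two constraint patterns. We classify all patterns given by denial constraints (DCs), with the committee size $k$ as the parameter, when a pattern may be repeated over separate relations. The DCs may use self-joins, keys and order comparisons on rational attributes. We assume that they are safe and treat candidates as unordered identifiers.

For a fixed finite set of such DCs, finding an Approval Voting winner under $t$ copies falls into one of three cases, where $n$ is the input size. In the first, it takes time $\Phi(k,t)\,n^{O(1)}$. In the second, it takes time $\Phi(k,t)\,n^{O(t)}$, and the Exponential Time Hypothesis excludes an exponent of $o(t/\log t)$. In the third, it is W[1]-hard for some fixed $t$. The case is decidable from the constraints, and one algorithm gives both upper bounds. We extend the classification to a class of tuple-generating dependencies and, with the number of voters as a further parameter, to Proportional Approval Voting and Chamberlin–Courant. For a single copy, we show that no decidable criterion exists unless FPT = W[1].

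## 1 Introduction

An approval-based committee election selects $k$ candidates on the basis of the sets that the voters approve. Usually, only some selections are acceptable: members must not be in conflict, and certain groups must be represented. Such requirements have been studied as quotas on labels [6], as properties of a candidate graph [18], and as propositional conditions on attributes [20].

Yona and Kimelfeld [19] express these requirements by denial constraints (DCs) and tuple-generating dependencies (TGDs) over a relational database. They argue that the pattern of a constraint, together with the keys of the database, can reveal algorithms that a flat list of conflicts would hide. They support this with two results, one for a particular DC and one for $t$ copies of a particular TGD over separate relations. This leaves the general question of which patterns help.

We answer this question for DCs, in the following form. Committees tend to be much smaller than databases, and exhaustive search takes time $n^{O(k)}$. We therefore ask which patterns allow $k$ to be removed from the exponent, however many times they are used. The answer depends on three abilities of a pattern: limiting a group to one member, forcing several choices to agree, and comparing one choice with a part of another. A pattern is hard when it can do all three in many places without interference. In every other case, a single algorithm finds a winner in fixed-parameter time. We also determine, up to a logarithmic factor and under the Exponential Time Hypothesis (ETH), how the exponent grows with the number of copies. The hardness result needs sufficiently many copies, and we show that the one-copy question is undecidable unless FPT = W[1].

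The closest classifications concern constraint satisfaction parameterized by solution size [7, 16] or by the number of variables [14]. Those start from a fixed finite set of relations. Here one constraint acts on the whole committee, and its effect depends on a database that is itself constrained. Van Bevern et al. [4] prove a P versus NP-hard dichotomy for common independent sets of two graphs, taken from classes closed under induced subgraphs and disjoint unions. Fellows et al. [12] prove W[1]-hardness for multiple-interval graphs, and our reduction uses their method of selecting edges as well as vertices. DCs define conflicts among more than two members, and their conflict structures need not be closed under disjoint unions. The failure of this closure produces the middle case of our trichotomy. A related effect is known for graphs that exclude a disjoint union of cliques [5].

Our algorithm grows a shortlist in rounds, in the spirit of the progressive algorithms of Fabiański et al. [11], and our ties and links are variants of their semi-ladders. Their algorithms require that long order patterns be absent, which fails for some tractable DCs. The main new step shows that boundedly many database values neutralize all obstructions at once. It uses Alon's theorem on piercing $d$-intervals [2]. Chernikov and Simon [8] used a piercing theorem for a similar purpose in model theory.

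## 2 Preliminaries

**Elections.** An election has candidates $C$, voters $V$, approval sets $A(v)\subseteq C$, and a committee size $k$. An *ABC scoring rule* gives a $k$-set $B$ the score $\sum_v f(|B\cap A(v)|,|A(v)|)$. We assume that $f$ is computable in polynomial time. Approval Voting (AV) has $f(x,y)=x$, Proportional Approval Voting (PAV) has $f(x,y)=\sum_{i\le x}1/i$, and Chamberlin–Courant (CC) has $f(x,y)=\min(x,1)$. The *weight* of a candidate is the number of its approvers.

**Databases.** Every attribute of a schema $\mathcal S$ holds either *identifiers* or *numbers*. Candidates are identifiers. We represent both kinds of values by rationals, and encode strings as numbers. An additional unary symbol $\mathsf{Com}$ denotes the committee.

A DC is a sentence $\forall\vec x\,\neg\varphi(\vec x)$, where $\varphi$ is a conjunction of relational atoms and comparisons. We make two assumptions throughout.

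- DCs are *safe*: every variable occurs in an atom over $\mathcal S$.
- DCs are *typed*: identifiers are compared only with identifiers, by $=$ and $\ne$, and all constants are numbers. Numbers may be compared by $=,\ne,<,\le$.

Keys and functional dependencies (FDs) are expressed by DCs that do not mention $\mathsf{Com}$.

**Views.** Fix a finite set $\Gamma$ of DCs. Let $q\ge2$ bound the number of relational atoms in each, counting $\mathsf{Com}$ atoms. A *view* $(E,U)$ consists of a database $E$ and a set $U$ of identifiers, its *members*. It is *legal* if $\Gamma$ holds in $E$ with $\mathsf{Com}$ interpreted as $U$. Unions and subviews are taken componentwise. The following facts are immediate.

- **(V1)** Subviews of legal views are legal. An illegal view contains a *violation*: an illegal subview with at most $q$ facts and members in total.
- **(V2)** Legality is invariant under order-preserving injections that fix the constants, and under injective renaming of identifiers.
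- **(V3)** A member that does not occur as an identifier in $E$ has no effect on legality.

We write $[N]=\{1,\dots,N\}$, use $n$ for the input size, and use $\Phi$ for computable functions. See [9] for parameterized complexity and the sunflower lemma, and [13] for Ramsey's theorem and its product version.

## 3 Committee Voting under Repeated Constraints

An instance of $\mathrm{Win}(\Gamma)$ consists of an election and databases $D_1,\dots,D_t$ over $\mathcal S$, called *layers*. A committee $B$ is *legal* if every view $(D_j,B)$ is legal. The task is to find a legal committee of maximum AV score, or to report that none exists. Lower bounds refer to deciding whether a given score can be reached.

We write $\mathrm{Win}(\Gamma,t)$ when $t$ is fixed. This is the data-complexity problem of [19] for $t$ copies of $\Gamma$ over disjoint relation symbols. To combine different patterns, place them in one set $\Gamma$ over disjoint symbols and leave unused relations empty.

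A *shape* specifies, for each $N$, a set of *ports* together with *good* and *bad* sets of ports. All indices $s,s',s_i,u$ below range over $[N]$.

- **Quota.** The ports are $a_s$. Singletons are good and pairs are bad.
- **$\omega$-tie.** Here $2\le r\le q$, and $\omega$ is a weak order on $[r]$ with at least two classes. The ports are $a_{i,s}$ for $i\in[r]$. The set $\{a_{1,s_1},\dots,a_{r,s_r}\}$ is good if $s_1=\dots=s_r$. It is bad if $s_1,\dots,s_r$ are ordered according to $\omega$.
- **Link.** For some $r_1,r_2\ge1$ with $r_1+r_2\le q$, the ports are partitioned into $r_1$-tuples $a_{s,u}$ and $r_2$-tuples $b_s$. The set $a_{s,u}\cup b_{s'}$ is good if $s'=s$ and bad if $s'<s$.

**Definition 3.1.** An *$(m,N)$-gadget* for a shape consists of a database $E$, $m$ disjoint copies of the ports (the *units*), and sets $H_1,\dots,H_m$ of *helpers*. Ports and helpers are identifiers, no helper is a port, and $|H_g|\le q^2+q$. We require:

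- **(G1)** For every choice of a good set $U_g$ in each unit $g$, the view $(E,\bigcup_g(H_g\cup U_g))$ is legal.
- **(G2)** For every bad set $U$ of a unit $g$, the view $(E,H_g\cup U)$ is illegal.

A shape is realized *singly* if it has a $(1,N)$-gadget for all $N$. It is realized *in parallel* if it has an $(m,N)$-gadget for all $m,N$.

**Definition 3.2.** A *kit* consists of the quota, all $\omega$-ties for one value of $r$, and one link. The set $\Gamma$ is *hard* if all shapes of some kit are realized in parallel. It is *moderate* if it is not hard, but all shapes of some kit are realized singly. Otherwise it is *easy*.

**Example 3.3.** Suppose that keys give each candidate at most one party and at most one ward.

The DC "no three members share a party" is easy. In a large tie gadget, the sunflower lemma gives many good sets in which each position has a common party, no party, or a party private to that good set. Taking the positions from different good sets then creates no new coincidence. So no tie with a strict order is realized.

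The DC "all members share a party" is moderate. Assigning party $s$ to the ports with index $s$ realizes a kit singly. Two quota units cannot coexist, because each must have ports in two different parties, contradicting (G1).

The DC "members from the same ward share a party" is hard. Use the same gadgets and give each unit its own ward. ∎

**Example 3.4.** Suppose that each candidate has a nonempty open time interval, and members must have disjoint intervals. Equal intervals give a quota. The intervals $(0,s)$ and $(s',N+1)$ give binary ties and a link. Units can be shifted apart, so the pattern is hard. Nevertheless, one copy is solvable by dynamic programming. ∎

## 4 Complexity Study

Our main result is the following.

**Theorem 4.1.** *Let $\Gamma$ be a finite set of safe, typed DCs.*

1. *If $\Gamma$ is easy, then $\mathrm{Win}(\Gamma)$ is solvable in time $\Phi(k,t)\,n^{c}$, where $c$ depends only on $\Gamma$.*
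2. *If $\Gamma$ is moderate, then $\mathrm{Win}(\Gamma)$ is solvable in time $\Phi(k,t)\,n^{O(t)}$. It is W[1]-hard with parameter $k+t$, and under ETH it has no algorithm with running time $\Phi(k,t)\,n^{o(t/\log t)}$.*
3. *If $\Gamma$ is hard, then there is a $t_0$ such that $\mathrm{Win}(\Gamma,t)$ is W[1]-hard with parameter $k$ for every $t\ge t_0$.*

*Given $\Gamma$, it is decidable which case applies.*

Thus, unless FPT = W[1], the problem is fixed-parameter tractable for every fixed number of copies exactly when $\Gamma$ is not hard.

The proof is in Appendix A, and most of it concerns the upper bounds. The algorithm guesses a few database values and builds a shortlist around them. If the shortlist contains no winner, we extract a bounded-size obstruction. The obstruction occupies a union of boundedly many intervals of values, all of which avoid the guess. Many obstructions with disjoint intervals would combine into a gadget that $\Gamma$ does not have. Hence a bounded set of values per layer meets all obstructions, and guessing these values must succeed.

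We next add TGDs. A *representation TGD* has the form
$$\forall\vec x\,\big[R(\vec x)\to\exists c,\vec y\,[\psi(\vec x,c,\vec y)\land\mathsf{Com}(c)]\big].$$
Here $\psi$ is a conjunction of atoms that mentions $c$ and all of $\vec x$, and uses neither $R$ nor $\mathsf{Com}$. The TGD comes with a set of FDs on the relations of $\psi$. A value $c$ *serves* a tuple $\vec d$ if $\exists\vec y\,\psi(\vec d,c,\vec y)$ holds. The TGD is *rectangular* if, in every database satisfying the FDs, two values that serve a common tuple serve the same tuples. An example is the *ward TGD* studied in [19], where $\psi$ is a single atom $\mathsf{Ward}(c,x)$ with key $c$.

**Theorem 4.2.**

1. *Rectangularity is decidable. Under a single non-rectangular representation TGD and its FDs, the existence of a legal committee is W[2]-hard with parameter $k$.*
2. *Classify $\Gamma$ as in Definition 3.2, but with the quota omitted from kits. The upper bounds of Theorem 4.1 then hold in the presence of any fixed set of rectangular representation TGDs. They also hold for every ABC scoring rule when $k$ is replaced by $k+|V|$.*
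3. *For the classification of part 2, the lower bounds of Theorem 4.1 hold for the existence of a legal committee once a ward TGD over new relations is added. They also hold without TGDs for PAV and CC, with $k$ replaced by $k+|V|$.*

For instance, the Glasgow and Trip Advisor constraints of [19] satisfy the first upper bound when the candidate is a key. Omitting the quota does change the classification. Arbitrary conflicts between two disjoint classes of candidates realize binary ties and a link in parallel, but no quota. This pattern is easy on its own and hard together with a ward TGD.

The last result explains why we allow repetition.

**Theorem 4.3.** *Unless FPT = W[1], no algorithm decides, given $\Gamma$, whether $\mathrm{Win}(\Gamma,1)$ is fixed-parameter tractable with parameter $k$.*

## 5 Concluding Remarks

We gave a decidable classification of the safe, typed DC patterns that remain fixed-parameter tractable under repetition. The function $\Phi$ comes from Ramsey's theorem and is very large. Smaller shortlists for common patterns could serve as preprocessing for the integer programs of [19]. The classification does not cover TGDs with $\mathsf{Com}$ in the premise or with several $\mathsf{Com}$ atoms in the conclusion. It also leaves open whether the threshold $t_0$ can be chosen independently of $\Gamma$.

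## A Proof of Theorem 4.1

We prove decidability, then the lower bounds, and then the upper bounds.

### A.1 Constructing Gadgets

The first lemma is a finite version of the stretching argument of Ehrenfeucht and Mostowski [10].

**Lemma A.1.** *It is decidable whether a shape is realized in parallel, and whether it is realized singly. When it is, the corresponding gadgets can be built in time polynomial in $m$ and $N$.*

*Proof.* Given a gadget, choose a violation for each bad set of each unit and delete all other facts. The result is still a gadget. Each of its values is named by a *term*: a port, a position in a helper set, or an argument position of a chosen fact. A term involves one unit and at most $q+1$ indices from $[N]$.

Restricting the units and the indices gives a subgadget. Its *description* records the numbers of helpers, the relation symbols of the chosen facts, and the order type of the terms together with the constants. Subgadgets with at most two units and $2(q+1)$ indices have boundedly many descriptions.

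Let $\rho=q(q+3)$. The product Ramsey theorem gives a computable $n_0$ with the following property. Every $(n_0,n_0)$-gadget contains a $(\rho,\rho)$-gadget $W$ in which the description of each such small subgadget depends only on its numbers of units and indices.

Given $W$ and any $m,N$, write down the terms of an $(m,N)$-gadget. Compare two terms, or a term and a constant, by mapping their units and indices increasingly into $W$. The outcome does not depend on the map. It is a total preorder, since any three terms fit into $W$ together. Assign rationals according to this preorder.

The distinctness conditions and (G2) are inherited from $W$. A violation of (G1) would involve at most $q$ units. Including their good sets, it would involve at most $q(q+1)+2q=\rho$ indices. It could therefore be copied into $W$, which is impossible.

So the shape is realized in parallel exactly when it has an $(n_0,n_0)$-gadget. This is decidable, because the number of terms is bounded and only their order type matters. The same argument with one unit handles single realization. ∎

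### A.2 Lower Bounds

We reduce from binary constraint satisfaction on 3-regular graphs. An instance has $h$ edges, a domain $[N]$, and a nonempty relation $R_e\subseteq[N]^2$ for each edge $e$. The problem is W[1]-hard with parameter $h$. Under ETH it has no algorithm with running time $\Phi(h)N^{o(h/\log h)}$ ([17]; see [15, Theorem 1.4]).

**Lemma A.2.** *The lower bounds of Theorem 4.1 hold.*

*Proof.* Fix a realized kit whose ties have arity $r$. The *values* of a vertex are the elements of $[N]$, and the values of an edge $e$ are the pairs in $R_e$. Give every vertex and every edge $q$ *seats*. Each seat has its own candidate for each value. We impose the following requirements.

1. For each seat, a quota on its candidates.
2. For every $r$ consecutive seats of a vertex or edge, and every $\omega$, an $\omega$-tie. The port $a_{i,s}$ is the candidate for the $s$-th value in the $i$-th of these seats.
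3. For each edge $e$ and endpoint $v$, two links. In the first, $a_{s,u}$ consists of the candidates, in the first $r_1$ seats of $e$, for the pair giving $s$ to $v$ and $u$ to the other endpoint. The tuple $b_s$ consists of the candidates for $s$ in the first $r_2$ seats of $v$. The second link is the same, with the values of $v$ numbered in reverse.

Suppose that $\Gamma$ is hard. Each requirement shares seats with boundedly many others. So the requirements split into a constant number $t_0$ of classes, each consisting of requirements of one shape on disjoint seats.

For each class, use an $(m,N^2)$-gadget as a layer, with one unit per requirement. Rename the ports in use to the corresponding candidates, and rename all other identifiers to new ones. Make the helpers additional candidates, and let a single voter approve exactly the helpers. Let $k$ be the number of seats plus the number of helpers, so $k=O(h)$. We ask for a legal committee that contains all helpers.

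A satisfying assignment selects one good set in each unit. With the helpers, this gives a legal committee by (G1) and (V3).

Conversely, take a legal committee that contains all helpers. By (G2), it contains no bad set. The quotas and the choice of $k$ force exactly one candidate per seat. The ties exclude every nonconstant order type, so all seats of a vertex or edge carry the same value. The two links force the value of an edge to agree with that of each endpoint. Hence the instance is satisfiable.

For $t>t_0$, add empty layers. If $\Gamma$ is moderate, give each requirement its own layer instead. Then $k,t=O(h)$, which yields both lower bounds of part 2. ∎

### A.3 The Algorithm

Suppose that $\Gamma$ is not hard. Then there are $m,N$ such that, in one of the following cases, none of the listed *missing shapes* has an $(m,N)$-gadget.

- **Case A.** The quota.
- **Case B.** One $\omega_r$-tie for each $r=2,\dots,q$.
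- **Case C.** All links.

If $\Gamma$ is easy, we can take $m=1$. Fix the case and $m,N$.

The analysis will fix constants $L_0$ and $\tau$ that depend only on $\Gamma$, and a number $L$ that also depends on $k$ and $t$. Put $K=qNL_0$.

**Profiles.** Let $u$ be a tuple of at most $k$ candidates and $M$ a set of values. For each layer $j$ and each list of at most $q$ facts of $D_j$, record $j$, the relation symbols, and the joint order type of $u$, the arguments of the facts, the elements of $M$ and the constants. The set of these records is the *profile* of $u$ over $M$. Write $u\equiv_M v$ if $u$ and $v$ have the same profile. The number of profiles is bounded in terms of $k$, $t$ and $|M|$. The definition gives two properties.

- **(P1)** The relation $u\equiv_M v$ persists when we take corresponding subtuples, append the same candidates from $M$ to both sides, or shrink $M$.
- **(P2)** Let $u\equiv_M v$, and let $F\subseteq D_j$ have at most $q$ facts. Then some order-preserving injection fixes $M$ and the constants, maps $u$ to $v$, and maps $F$ into $D_j$.

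**Blocks.** By color coding [3], we try $2^{O(k)}\log n$ colorings of $C$ with $k$ colors, such that every $k$-set is colorful in one of them. We call the colors *seats* and the colorful $k$-sets *transversals*.

A *block system* partitions the seats into blocks and gives each block a list of pairwise disjoint *options*. An option is a tuple with one candidate for each seat of the block. In the initial system, each seat is a block and its candidates are the options.

**The procedure.** For each coloring and each set $G$ of at most $\tau t$ input values, we run the following recursive procedure on the initial system.

Let $M_0$ consist of $G$ and the candidates of all options that meet $G$. For $\ell=1,\dots,L$, perform these steps, taking profiles over $M_{\ell-1}$.

1. For each set $J$ of at most $q$ blocks, consider the tuples formed by one option from each block of $J$. Select one tuple for each profile that occurs.
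2. Consider each option $o$ of a block $\beta$, each $J\ni\beta$ with $2\le|J|\le q$, and each profile $P$. Greedily find a maximal family of pairwise disjoint tuples $a$ of options from $J\setminus\{\beta\}$ such that $(o,a)$ has profile $P$. If the family has at least $K$ tuples, call $o$ *rich* for $(J,P)$. Otherwise, add all options in the family to a set $\mathrm{Near}(o)$.
3. Classify the options of each block by their profile and by the pairs for which they are rich. Select an option of maximum weight from each class.
4. Obtain $M_\ell$ by adding all selected candidates to $M_{\ell-1}$.

After the last round, examine every $k$-set of candidates in $M_L$.

Then merge blocks as follows. For each cyclic sequence of $c\ge2$ distinct blocks, list the tuples $(o_1,\dots,o_c)$ of their options with $o_{i+1}\in\mathrm{Near}(o_i)$ for all $i$ modulo $c$. If $\nu$ bounds the sizes of the sets $\mathrm{Near}(o)$, every option occurs in at most $\nu^k$ listed tuples. Greedy coloring splits the list into at most $k\nu^k$ classes of pairwise disjoint tuples. For each class, replace the $c$ blocks by one block that has this class as its options, and recurse with the same $G$.

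The algorithm returns the best legal committee that it examined, if there is one.

The sizes of $M_L$ and $\mathrm{Near}(o)$ are bounded in terms of $k$ and $t$. The recursion depth is less than $k$, and every block has at most $n$ options. The total time is therefore $\Phi(k,t)\,n^{\tau t+O(1)}$. It remains to prove correctness, with $\tau=0$ when $m=1$.

### A.4 Obstructions

Fix a coloring and a legal transversal $S$. A set $G$ of input values, of any size, *succeeds* if its run examines a legal committee of weight at least that of $S$. In Cases B and C we also require this committee to be a transversal. Otherwise $G$ *fails*. We write concatenation of tuples as juxtaposition, and identify a tuple with its set of entries inside a view.

**Lemma A.3.** *For a suitable $L$, every failing $G$ yields a call of the procedure, a layer $j$, a set $T$ of $L_0$ rounds, tuples $z,b_1,\dots,b_p$ of members of $S$ with $p\ge1$, and nonempty tuples $x_i^\ell$ for $\ell\in T$, with the following properties.*

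- **(a)** *For all $\ell_1<\dots<\ell_p$ in $T$, the tuple $z\,x_1^{\ell_1}\cdots x_p^{\ell_p}$ has length at most $q$ and is illegal with $D_j$.*
- **(b)** *For $\ell\in T$, we have $z\subseteq M_{\ell-1}$, $x_i^\ell\subseteq M_\ell\setminus M_{\ell-1}$, and $x_i^\ell\equiv_{M_{\ell-1}}b_i$.*
- **(c)** *In Case A, $b_i=b$ and $x_i^\ell=x^\ell$ are single candidates that do not depend on $i$. In Cases B and C, the tuples $z,b_1,\dots,b_p$ occupy disjoint seats, and $x_i^\ell$ occupies the seats of $b_i$.*
- **(d)** *In Case B, each $b_i$ is a single candidate. For $\ell\in T$, its seat contains a candidate $y_i^\ell\in M_\ell\setminus M_{\ell-1}$, such that $y_1^\ell\cdots y_p^\ell\equiv_{M_{\ell-1}}b_1\cdots b_p$.*
- **(e)** *In Case C, for each $i<p$ there are pairwise disjoint tuples $a_i^{\ell,u}$, for $\ell\in T$ and $u\in[N]$, on the seats of $b_{i+1}\cdots b_p$. They satisfy $x_i^\ell a_i^{\ell,u}\equiv_{M_{\ell-1}}b_i\cdots b_p$.*

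*Proof.* In Cases A and B, take the initial call. In Case C, take a deepest call in which $S$ is a union of options. Let $b_\beta$ be the option of $S$ in block $\beta$.

In Case C, draw an arc $\beta\to\beta'$ when $b_{\beta'}\in\mathrm{Near}(b_\beta)$. A cycle would give a deeper call in which $S$ is a union of options. So we can order the blocks with all arcs pointing backward. In the other cases, order the blocks arbitrarily.

Every option is either contained in $M_\ell$ or disjoint from it. The set of blocks with $b_\beta\subseteq M_{\ell-1}$ grows at most $k$ times. Taking $L=(k+1)\Lambda$, we find $\Lambda$ consecutive rounds in which this set does not change. Call its blocks *fixed* and the other blocks *moving*.

For a moving block $\beta$ and one of these rounds $\ell$, let $x_\beta^\ell$ be the option that Step 3 selects from the class of $b_\beta$. It has the profile of $b_\beta$, so it avoids $M_{\ell-1}$. Its weight is at least that of $b_\beta$. In Case A, take a moving block whose $b_\beta$ has maximum weight, and use its $b_\beta$ and $x_\beta^\ell$ in place of those of every moving block.

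Assign increasing rounds to the moving blocks, and replace their options in $S$ by the corresponding $x_\beta^\ell$. The result is a $k$-subset of $M_L$ whose weight is at least that of $S$. In Cases B and C it is a transversal. Since $G$ fails, it is illegal. Color the assignment by the layer of one violation and the set $I$ of at most $q$ positions that the violation uses.

For large enough $\Lambda$, Ramsey's theorem gives $(k+1)(L_0+1)$ rounds on which the color $(j,I)$ is constant. Among them choose $L_0$ rounds $T$, leaving at least $k$ unused rounds in every gap and at both ends. Any increasing assignment of rounds in $T$ to some moving blocks then extends to all moving blocks.

Let $z$ list the fixed members in $I$. Number the moving blocks that meet $I$ as $1,\dots,p$, in order, and restrict their options to $I$. We have $p\ge1$ because $S$ is legal. This proves (a), (b) and (c). Step 1 supplies (d).

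For (e), consider the options before restriction to $I$. Let $J=\{i,\dots,p\}$, and let $P$ be the profile of $b_i\cdots b_p$ in round $\ell$. If $b_i$ were not rich for $(J,P)$, maximality in Step 2 would put some $b_{i'}$ with $i'>i$ into $\mathrm{Near}(b_i)$. That would be a forward arc. Hence $b_i$ is rich, and so is $x_i^\ell$.

Now choose the $NL_0$ tuples $a_i^{\ell,u}$ greedily. The earlier choices contain fewer than $K$ options, and each of these options excludes at most one tuple of the current family. Finally, restrict the chosen tuples to $I$. ∎

We turn this data into an *obstruction* of bounded size. Let $Q$ be the set of all candidates named in Lemma A.3. Define databases $E_0\subseteq\dots\subseteq E_{2q}\subseteq D_j$ as follows.

- $E_0$ contains the facts of one violation for each tuple in (a).
- Given $E_e$, consider all tuples $u\equiv_G v$ of length at most $q$ over $Q$, and all $F\subseteq E_e$ with $|F|\le q$. For each such triple choose a map $\pi$ by (P2), defined on $G$, the constants, and the values of $u$ and $F$. Obtain $E_{e+1}$ by adding all sets $\pi(F)$ to $E_e$.

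The *anchor* of the obstruction is the view $(E_{2q},z\,b_1\cdots b_p)$, which is a subview of $(D_j,S)$. The *values* of the obstruction are those of $Q$ and $E_{2q}$. Its *zone* consists of the points of $Q\setminus z$ and the closed intervals between $a$ and $\pi(a)$, for every chosen $\pi$ and every $a\ne\pi(a)$.

**The zone is disjoint from $G$.** Indeed, the points of $Q\setminus z$ avoid $G$ by (b), (d) and (e). Each $\pi$ preserves order and fixes $G$, so it moves no value from, onto, or across a point of $G$.

The numbers of values and of intervals are at most a constant $d$, determined by $\Gamma$, $N$ and $L_0$. In particular, $d$ does not depend on $G$, $k$ or $t$.

**Lemma A.4.** *Let $X$ be a view with no value in the zone, let $e<2q$, and let $u\equiv_G v$ be tuples of length at most $q$ over $Q$. If $(E_{e+1},v)\cup X$ is legal, then so is $(E_e,u)\cup X$.*

*Proof.* Suppose that the latter view has a violation. Let $F$ be its facts from $E_e$, and let $\pi$ be the map chosen for $u,v,F$. No value of $X$ lies in the closed interval between a moved value and its image. So $\pi$ extends, by the identity on $X$, to an order-preserving injection. This injection maps the violation into $(E_{e+1},v)\cup X$, contradicting (V1) and (V2). ∎

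### A.5 From Obstructions to Gadgets

The next lemma extracts one unit from an obstruction while keeping it compatible with a given family of views.

**Lemma A.5.** *For every $\kappa$ there is an $L_0$ with the following property. Consider an obstruction and a nonempty family $\mathcal X$ of at most $\kappa$ views with no value in its zone. Suppose that the union of the anchor with each $X\in\mathcal X$ is legal. Then there are a missing shape with ports in $Q\setminus z$, a set $H\subseteq Q$ containing no port, an index $e$, and a view $X^*\in\mathcal X$ such that:*

- *for every good set $U$, we have $|H\cup U|\le q$, and $(E_e,H\cup U)\cup X$ is legal for all $X\in\mathcal X$;*
- *for every bad set $U$, the view $(E_e,H\cup U)\cup X^*$ is illegal.*

*Proof.* Call a tuple $u$ *$e$-valid* if $(E_e,u)\cup X$ is legal for all $X\in\mathcal X$. An $e$-valid tuple is also $e'$-valid for $e'\le e$. The tuple $z\,b_1\cdots b_p$ is $2q$-valid, whereas no tuple in Lemma A.3(a) is $0$-valid.

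Consider the tuples $u$ formed from $z$ and at most $q$ of the $b_i$, $x_i^\ell$ and $y_i^\ell$. By Ramsey's theorem, we may shrink $T$ to $2N+q$ rounds so that, for every $e$ and $X$, the legality of $(E_e,u)\cup X$ depends on the rounds in $u$ only through their order type. The required $L_0$ depends only on $q$, $N$ and $\kappa$. Consequently, if one such tuple is not $e$-valid, a single $X^*$ witnesses this for all tuples of the same form and order type.

*Case A.* By Lemma A.4, every $z\,x^\ell$ is $0$-valid. Let $p'$ be least such that $z\,x^{\ell_1}\cdots x^{\ell_{p'}}$ is not $0$-valid for increasing rounds. Then $2\le p'\le p$. Let $H$ consist of $z$ and the $x^\ell$ of the first $p'-2$ rounds. The $x^\ell$ of the next $N$ rounds are the ports of a quota.

*Case B.* Consider tuples $z\,c_1^{\ell_1}\cdots c_p^{\ell_p}$, where each $c_i$ is $x_i$ or $y_i$. Start with all $c_i=y_i$ and all rounds equal. These tuples are $(2q-1)$-valid by (d), (P1) and Lemma A.4. We use three operations on the form of the tuple.

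- *Split:* refine a class of $r\ge2$ equal rounds according to $\omega_r$.
- *Swap:* when all rounds are distinct, exchange two that are adjacent in their order.
- *Replace:* when all rounds are distinct, replace $y_i$ by $x_i$ at the latest round, and decrease $e$ by one.

Replacing preserves validity. If the latest round is $\ell$, then all other entries lie in $M_{\ell-1}$, and $x_i^\ell\equiv_{M_{\ell-1}}y_i^\ell$. So (P1) and Lemma A.4 apply.

Split until all rounds are distinct. Then bring each position to the end by swaps and replace it. Finally, sort the rounds by swaps. This uses $p\le q$ replacements and ends at the tuples of (a), which are not valid. Hence some split or swap turns $e$-valid tuples into tuples that are not $e$-valid.

Suppose that it is a split. Fix the rounds of the other classes, leaving $N$ free rounds at the place of the class being split. Let $H$ consist of $z$ and the entries of the other classes. The entries of the split class, taken at the $N$ free rounds, are the ports of an $\omega_r$-tie.

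Suppose that it is a swap of positions $i$ and $i'$, where $i$ was earlier. Fix the other rounds, leaving free rounds $\lambda_1<\dots<\lambda_{2N}$ at their place, and define $H$ as before. Put $a_{1,s}=c_i^{\lambda_{2s-1}}$ and $a_{2,s}=c_{i'}^{\lambda_{2s}}$. Equal indices give the order before the swap, and $s_1>s_2$ gives the order after it. Reversing the numbering if necessary, we obtain an $\omega_2$-tie.

*Case C.* For $0\le i\le p$ and increasing rounds, put
$$u_i=z\,x_1^{\ell_1}\cdots x_i^{\ell_i}\,b_{i+1}\cdots b_p.$$
Let $i$ be least such that $u_i$ is not $2(q-i)$-valid. It exists by (a), and $i\ge1$. Put $e=2(q-i)$, so $u_{i-1}$ is $(e+2)$-valid. If $i=p$, then $u_p\equiv_G u_{p-1}$, contradicting Lemma A.4. Hence $i<p$.

Let $H=z\,x_1^{\ell_1}\cdots x_{i-1}^{\ell_{i-1}}$ use the first $i-1$ rounds, and let $\lambda_1<\dots<\lambda_N$ be the next rounds. By (e) and (P1),
$$H\,x_i^{\lambda_s}a_i^{\lambda_s,u}\equiv_G u_{i-1}.$$
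So these tuples are $(e+1)$-valid by Lemma A.4. For $s'<s$, we have $x_i^{\lambda_{s'}}\subseteq M_{\lambda_s-1}$, and therefore
$$H\,x_i^{\lambda_{s'}}a_i^{\lambda_s,u}\equiv_G H\,x_i^{\lambda_{s'}}b_{i+1}\cdots b_p.$$
The right-hand tuples have the form $u_i$, so they are illegal with $E_e$ and one common $X^*$. By Lemma A.4, the left-hand tuples are illegal with $E_{e+1}$ and $X^*$. Thus the tuples $a_i^{\lambda_s,u}$ and $x_i^{\lambda_s}$ are the ports of a link over $E_{e+1}$. ∎

Call obstructions *separated* if no value of one lies in the zone of another. They may come from different failing sets $G$, but the transversal $S$ is always the same.

**Lemma A.6.** *There are constants $\mu$ and $L_0$ such that no layer has $\mu$ separated obstructions. If $m=1$, we may take $\mu=1$.*

*Proof.* We choose $\mu$ below, in terms of $m$, $N$ and $q$ only. Put $\kappa=(\mu(N^2+1)+1)^q$, and take $L_0$ from Lemma A.5. Suppose that layer $j$ has separated obstructions $1,\dots,\mu$.

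We maintain a set of views, called *states*, for each obstruction. The invariant is that every union of at most one state per obstruction is legal. Initially, the only state of an obstruction is its anchor. The invariant holds because all anchors are subviews of $(D_j,S)$.

Process the obstructions $g$ in turn. Let $\mathcal X$ contain all unions of at most $q$ states of distinct other obstructions, including the empty union. By separation and the invariant, Lemma A.5 applies. It gives a missing shape, a database $E^g$, a set $H^g$ and a view $X^g$. Add the views $(E^g,H^g\cup U)$, for the at most $N^2$ good sets $U$, as states of $g$. The invariant persists, since a violation uses at most $q$ of the other states.

Let $P_g$ consist of $g$ and the obstructions whose states form $X^g$, so $|P_g|\le q+1$. For large $\mu$, the sunflower lemma gives many indices $g$ whose sets $P_g$ pairwise intersect in the same core. Discard the indices that belong to the core. By the pigeonhole principle, we can keep $m$ indices that have the same shape and whose views $X^g$ use the same states on the core. This determines $\mu$. If $m=1$, a single obstruction suffices.

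Take the union of the databases $E^g$ and the databases of the views $X^g$, over the retained indices. Let the helpers of unit $g$ be $H^g$ together with the members of $X^g$. There are at most $q+q^2$ of them. The ports of $g$ lie in its zone, so they differ from all values of the other obstructions.

Any choice of good sets gives a union of at most one state per obstruction, so (G1) holds. The choice of $X^g$ gives (G2). We have built an $(m,N)$-gadget for a missing shape, which is a contradiction. ∎

**Lemma A.7.** *There is a constant $\tau$ such that some set of at most $\tau t$ input values succeeds. If $m=1$, the empty set succeeds.*

*Proof.* If $m=1$, Lemma A.6 shows that no obstruction exists, so no set fails.

Otherwise, choose one obstruction for every failing set, and consider those in one layer. Suppose that $\mu(2d+1)$ of them have pairwise disjoint zones. Draw an arc from one to another when a value of the first lies in the zone of the second. All outdegrees are at most $d$, so the underlying graph is $(2d+1)$-colorable. One color class contains $\mu$ separated obstructions, contradicting Lemma A.6.

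Alon's theorem [2] concerns a finite family of sets, each a union of at most $d$ closed intervals of the line. If the family has no $r+1$ pairwise disjoint members, then some set of at most $2d^2r$ points meets every member. Hence at most $\tau=2d^2\mu(2d+1)$ points meet all zones of this layer. All interval endpoints are input values, so we may move each of these points up to the nearest input value.

Let $G^*$ be the union of these point sets over the $t$ layers. If $G^*$ failed, the zone of its obstruction would meet $G^*$ by construction. But that zone is disjoint from $G^*$, as shown in Section A.4. So $G^*$ succeeds. ∎

Apply Lemma A.7 to a winning committee $S$ and a coloring that makes it a transversal. This proves both upper bounds. Together with Lemmas A.1 and A.2, it completes the proof of Theorem 4.1.

## B Proof of Theorem 4.2

**Part 1.** Chase the statements "$c$ serves $\vec d$", "$c'$ serves $\vec d$" and "$c'$ serves $\vec d'$" with the FDs. The TGD is rectangular exactly when the chase fails or its result satisfies "$c$ serves $\vec d'$". This is decidable.

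Suppose that the TGD is not rectangular, and let $D_0$ be the result of the chase. Take a Set Cover instance with universe $U$ and at least $k$ sets, all distinct. Consider the direct power $D_0^U$, identifying each constant with its constant vector. This database satisfies the FDs.

Represent an element $u\in U$ by $\vec d'$ in coordinate $u$ and $\vec d$ elsewhere. Represent a set $P$ by $c'$ in the coordinates of $P$ and $c$ elsewhere. Serving is evaluated coordinatewise, so $P$ serves $u$ exactly when $u\in P$.

Keep only the facts of one witness for each pair $u\in P$. These facts can be constructed coordinatewise in polynomial time. Let $R$ hold the elements, and let the sets be the candidates. The legal committees are exactly the covers of size $k$, which gives W[2]-hardness.

**Part 2.** First check the FDs. For a rectangular TGD, group the tuples of $R$ by the set of candidates that serve them. These candidate sets are pairwise disjoint. If one is empty, or there are more than $k$, then no legal committee exists.

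Otherwise, label each candidate by the group, if any, that it serves for each TGD. For a general scoring rule, also include its set of approvers in the label. The number of labels is bounded in terms of the parameter.

After color coding, guess a label for each seat and delete the candidates of that seat with other labels. Keep only the guesses that cover all groups. Every transversal now satisfies the TGDs. When approvers are part of the labels, all transversals also have the same score.

With the quota omitted from kits, the tractable patterns fall under Case B or Case C. In these cases, Lemma A.7 finds a legal transversal of maximum weight. We return the best transversal over all guesses.

**Part 3.** Use the reduction of Lemma A.2 without quotas. Let the candidates of each seat form a ward, and let each helper form a ward of its own. There are $k$ wards, so the ward TGD forces exactly one member from each. The rest of that proof is unchanged.

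For PAV and CC, replace the TGD and the original voter by one voter per ward, who approves exactly that ward. The score is at most $k$, with equality exactly when every ward has one member. Here $|V|=k$. ∎

## C Proof of Theorem 4.3

A *ribbon* over a finite set of Wang tiles is a sequence of tiles on distinct cells of $\mathbb Z^2$, in which consecutive tiles share an edge and match on it. It is undecidable whether a tile set admits an infinite ribbon [1]. By compactness, if it admits none, its ribbons have bounded length.

Given a tile set, we use four relations:

- $\mathsf{Succ}(x,x')$, where both attributes are keys and $x<x'$ is required;
- $\mathsf{Tile}(x,y,i)$, with key $(x,y)$, which places tile $i$ on the *cell* $(x,y)$;
- $\mathsf{Pos}(c,x,y,x',y')$, with key $c$, which gives a candidate a *position*, that is, a pair of cells;
- $\mathsf{Conf}(c,c')$.

Two cells are *adjacent* if they differ by one $\mathsf{Succ}$ step in one coordinate and carry tiles that match in that direction. Two positions are adjacent if they agree in one component and are adjacent in the other. Besides the conditions above, $\Gamma$ forbids two distinct members at the same position, and two members at adjacent positions that are related by $\mathsf{Conf}$. Finitely many safe, typed DCs express this.

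Suppose that there is no infinite ribbon. In a database that satisfies the conditions, $\mathsf{Succ}$ is a disjoint union of directed paths. So every simple path of adjacent cells yields a ribbon and has bounded length. Each cell has at most four neighbors. Hence the connected components of cells, and therefore those of positions, have bounded size.

A legal committee thus has boundedly many members in each component of positions. Different components do not interact, and candidates without a position are unconstrained. We enumerate the choices within each component and combine them by dynamic programming over the committee size. So $\mathrm{Win}(\Gamma,1)$ is solvable in polynomial time.

Suppose instead that there is an infinite ribbon. Binary constraint satisfaction on the $h\times h$ grid is W[1]-hard with parameter $h$, since it includes Grid Tiling [9]. Find a ribbon of $h$ cells by exhaustive search and store it in the database. The pairs of its cells contain an $h\times h$ grid of positions. Create a candidate for each position and value, record the incompatible choices in $\mathsf{Conf}$, and put $k=h^2$. The legal committees are exactly the satisfying assignments, so $\mathrm{Win}(\Gamma,1)$ is W[1]-hard.

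If FPT ≠ W[1], a test for fixed-parameter tractability would therefore decide the infinite ribbon problem. ∎
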